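\documentclass[11pt]{article}

\usepackage[a4paper,margin=1in]{geometry}
\usepackage{mathptmx}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\yvec}{\mathbf{y}}
\newcommand{\zvec}{\mathbf{z}}
\newcommand{\uvec}{\mathbf{u}}
\newcommand{\vvec}{\mathbf{v}}
\newcommand{\epsvec}{\boldsymbol{\epsilon}}
\newcommand{\etavec}{\boldsymbol{\eta}}
\newcommand{\Amat}{\mathbf{A}}
\newcommand{\Cmat}{\mathbf{C}}
\newcommand{\Dmat}{\mathbf{D}}
\newcommand{\Gmat}{\mathbf{G}}
\newcommand{\Lmat}{\mathbf{L}}
\newcommand{\Pmat}{\mathbf{P}}
\newcommand{\Smat}{\mathbf{S}}
\newcommand{\Zmat}{\mathbf{Z}}
\newcommand{\Phat}{\widehat{\mathbf{P}}}
\newcommand{\Lhat}{\widehat{\mathbf{L}}}
\newcommand{\Sig}{\boldsymbol{\Sigma}}
\newcommand{\Om}{\boldsymbol{\Omega}}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator*{\plim}{plim}
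\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{A short consistency proof for learning sparse vector autoregressive
models using fractional marginal pseudo-likelihood}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The consistency of a score for learning sparse vector autoregressive models is
usually established by analyzing two families of regressions: those that omit a
relevant variable and those that include a redundant one. Suotsalo, Xu,
Corander and Pensar took this route for the fractional marginal
pseudo-likelihood, using partial variances for the first family and a
chi-squared limit for the second. In this paper we prove their theorem, under
the same assumptions, without analyzing either family. After one matrix
inversion, the score of every candidate Markov blanket is an explicit function
of its size and of a quadratic form in the precision entries that it leaves
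out. The theorem can be read off from this form, and the only probabilistic
estimate needed is Chebyshev's inequality for the sample covariance. The same
formula also covers the greedy search, the choice of lag length, and the
contemporaneous network.

\medskip
\noindent\textbf{Keywords} Vector autoregression \textbullet\ Fractional
marginal likelihood \textbullet\ Model selection consistency \textbullet\
Markov blanket \textbullet\ Schur complement
\end{abstract}

%===============================================================================

\section{Introduction}

Vector autoregressive (VAR) models \cite{Lutkepohl} describe each component of
a multivariate time series as a linear function of the recent past plus noise.
When most coefficients vanish, the model can be drawn as a graph
\cite{Dahlhaus}, and recovering this graph is often the purpose of the
analysis. The PLVAR method of Suotsalo, Xu, Corander and Pensar \cite{Suotsalo}
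does so by maximizing the fractional marginal pseudo-likelihood (FMPL) of
\cite{Leppaaho}, a score built on fractional Bayes factors
\cite{OHagan,Consonni}. The main theorem of \cite{Suotsalo}, their Theorem~1,
states that the maximizer is the true set of parents with probability tending
to one.

Results of this kind have a long history for the Bayesian information criterion
(BIC), in linear regression \cite{Nishii}, exponential families
\cite{Haughton}, and stochastic regression \cite{Potscher}. The customary proof
has two parts. In \cite{Suotsalo}, which adapts \cite{Leppaaho}, a candidate
with a missing parent is excluded by decomposing the variance of a linear
predictor. A candidate with a redundant parent is excluded through the
$\chi^2$ limit of a deviance. The calculations take more than thirty displayed
formulas. Moreover, the rows of the lagged data matrix overlap, so the quoted
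$\chi^2$ limit rests on a central limit theorem for dependent data.

Shorter arguments are available for related scores. The shortest we know for
time series, and the closest to ours, is the treatment of BIC for a bivariate
structural VAR in the proof of Theorem~2 of \cite{Reale}. It controls the
sample covariance by Gaussian fourth moments and uses the complete model as a
ceiling on the fit. We use both of these ideas. The argument of \cite{Reale}
then goes through three facts about regressions: omitting a parent raises the
population residual variance, fitted coefficients converge at the parametric
rate, and the gain from added predictors can be found by regressing them on the
parents. For independent data, \cite{Khorasani} works instead with the smallest
Kullback--Leibler divergence between the sample covariance and each model.

Our proof replaces these steps by one identity for the inverse of the sample
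covariance matrix. The identity is the classical formula for a partitioned
inverse \cite{Horn}, and the inverse cross-product matrix has long been used to
compute subset regressions \cite{Furnival}. Two related devices are the
expression of a single-edge score difference through a partial correlation
\cite[Lemma~5.1]{Nandy} and the approximation of a loss by a quadratic form
around the full-model estimate \cite{Wang}. We claim no novelty for the
individual tools. The simplification comes from writing all candidate scores,
exactly, in terms of one matrix whose limit displays the true parents.

The paper makes two contributions. 1) We give a short, self-contained proof of
Theorem~1 of \cite{Suotsalo} that involves no fitted coefficients, no
comparison of residual variances, and no limit distribution. 2) We deduce from
the same formula that the whole PLVAR structure estimate is consistent,
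completing the steps that \cite{Suotsalo} gives in outline.

The rest of this section fixes the model. The second section recalls the score
and explains the argument, and the third section discusses its scope.
Appendix~A contains the theorem and its full proof, and Appendix~B treats the
complete procedure.

\subsection{VAR models}
\label{sec:var}

As in \cite{Suotsalo}, we observe $\yvec_1,\ldots,\yvec_N$ from a stationary
zero-mean Gaussian process in $d$ dimensions satisfying
\begin{equation} \label{eq:var}
    \yvec_t = \sum_{m=1}^{k} \Amat_m \yvec_{t-m} + \epsvec_t .
\end{equation}
The errors are i.i.d.\ $N(\mathbf{0},\Sig)$ with $\Sig$ positive definite, and
$\epsvec_t$ is independent of the past observations. The lag length $k$ may
exceed the true lag length $k^*$, in which case $\Amat_m=\mathbf{0}$ for
$m>k^*$. All limits are taken as $N\to\infty$ with the model and $k$ fixed.

\subsection{Graphical VAR modeling}

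Stack $\yvec_t,\yvec_{t-1},\ldots,\yvec_{t-k}$ into one column vector
$\zvec_t$, and let $J=\{d+1,\ldots,(k+1)d\}$ index its lagged coordinates. For
a fixed node $i\in\{1,\ldots,d\}$, row $i$ of \eqref{eq:var} reads
\begin{equation} \label{eq:row}
    z_{t,i} = \sum_{j\in J} \beta_j z_{t,j} + \epsilon_{t,i},
    \qquad \beta_{md+a} \triangleq \Amat_m(i,a).
\end{equation}
The temporal graph has an edge for each non-zero entry of a lag matrix. Thus
the true temporal Markov blanket, or parent set, of node $i$ is
\[
    M^* \triangleq \{ j\in J : \beta_j \neq 0 \}.
\]
The contemporaneous graph has an edge for each pair of distinct nodes whose
entry in $\Om=\Sig^{-1}$ is non-zero.

%===============================================================================

\section{Methods}

We write $\mathbf{X}_{FB}$ for the submatrix of $\mathbf{X}$ with rows in $F$
and columns in $B$, and $\mathbf{X}_F$ for $\mathbf{X}_{FF}$. An empty matrix
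has determinant one, and $|M|$ is the size of a set $M$.

\subsection{Fractional marginal pseudo-likelihood}

Let $\Zmat$ be the matrix with the $n=N-k$ rows
$\zvec_{k+1}^\top,\ldots,\zvec_N^\top$, and let $\Smat=\Zmat^\top\Zmat$. The
local FMPL that \cite{Suotsalo} assigns to a candidate $M\subseteq J$ is
\begin{equation} \label{eq:fmpl}
    p(M) \triangleq p(\Zmat_i \mid \Zmat_M,k)
    = \pi^{-\frac{n-1}{2}}\,
    \frac{\Gamma\bigl(\frac{n+|M|}{2}\bigr)}
         {\Gamma\bigl(\frac{|M|+1}{2}\bigr)}\,
    n^{-\frac{2|M|+1}{2}}
    \left(\frac{\det\Smat_M}{\det\Smat_{M\cup\{i\}}}\right)^{\frac{n-1}{2}} .
\end{equation}

\subsection{Scoring through the omitted variables}

Put $\Cmat=\E[\zvec_t\zvec_t^\top]$ and $W=\{i\}\cup J$, and define the
population and sample precision matrices
\[
    \Pmat \triangleq (\Cmat_W)^{-1},
    \qquad
    \Phat \triangleq (\Smat_W/n)^{-1}.
\]
For a candidate $M$, let $B=J\setminus M$ be the set of omitted variables, and
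let
\begin{equation} \label{eq:q}
    \hat q_M \triangleq
    \frac{\Phat_{iB}\,(\Phat_{B})^{-1}\,\Phat_{Bi}}{\Phat_{ii}},
\end{equation}
with $\hat q_M=0$ if $B$ is empty. Define $q_M$ in the same way from $\Pmat$.
Up to a factor common to all candidates, the determinant ratio in
\eqref{eq:fmpl} turns out to be $1-\hat q_M$.

\subsection{Learning the complete network structure}
\label{sec:plvar}

The PLVAR method multiplies \eqref{eq:fmpl} by the prior $(kd)^{-\gamma|M|}$,
where $\gamma>0$ is fixed. A greedy search adds or deletes one variable at a
time, accepts only strict improvements, and stops when none is available. (Its
cap on $|M|$ is inactive for large $N$.) The search is run for every node and
every $k=1,\ldots,K$, always on the last $n=N-K$ time steps, and the $k$ with
the largest product of node scores is kept.

Each node is then regressed on its selected parents by least squares. The same
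score and search are applied to the residuals, with the other $d-1$ residuals
as candidates and with the prior $(d-1)^{-\gamma|M|}$. Two nodes are joined in
the contemporaneous graph if either selects the other.

\subsection{Consistency of PLVAR}

Apart from bounded factors and a factor common to all candidates, the score
equals
\[
    n^{-|M|/2}\,(1-\hat q_M)^{(n-1)/2}.
\]
Off the diagonal, column $i$ of $\Pmat$ is proportional to
$(\beta_j)_{j\in J}$. The true Markov blanket therefore omits only entries of
$\Phat$ of order $n^{-1/2}$. Since \eqref{eq:q} is quadratic in these entries,
$\hat q_{M^*}$ is of order $1/n$, and the second factor above stays away from
zero in probability. That factor never exceeds one, so every larger candidate
loses through the first factor. Any other competitor omits a non-zero entry,
which makes its second factor exponentially small. Appendix~A makes this
precise.

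%===============================================================================

\section{Discussion}

We have shown that the consistency of the FMPL follows from one exact formula
for the score. A consistency proof has to show that the true model fits almost
as well as the complete one, that no model fits better than the complete one,
and that a missing parent has a fixed cost per observation. In the form
\eqref{eq:q} these statements need no separate arguments. They say that a
positive definite quadratic form is of second order near the origin, is
non-negative, and is positive away from the origin.

The dependence between time steps enters only through the rate at which the
sample covariance converges. This is why the argument applies unchanged to the
estimated residuals, which are neither independent nor Gaussian.

Like the theorem of \cite{Suotsalo}, our results concern a fixed model of fixed
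dimension. The inversion of $\Smat_W$ needs $n>kd$, but it is only a device in
the asymptotic proof and does not alter the estimator. A setting in which $d$
grows faster than $N$ would require a different argument.

%===============================================================================

\section*{Appendices}

\section*{A\quad Consistency proof}

The following is Theorem~1 of \cite{Suotsalo}, together with a rate for the
score ratios.

\begin{theorem} \label{thm:main}
Consider the model of Subsection~\ref{sec:var} with $k\geq k^*$. For every
$M\subseteq J$ other than $M^*$, we have $p(M)/p(M^*)=O_p(n^{-1/2})$. In
particular, $M^*$ is the unique maximizer of the score with probability tending
to one:
\[
    \plim_{N\to\infty}\ \argmax_{M\subseteq J}\ p(\Zmat_i\mid\Zmat_M,k) = M^* .
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:cov} below, $\Pmat$ exists and $\Smat$ is positive definite
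with probability tending to one. We work on this event. Since matrix inversion
is differentiable, the same lemma gives
\begin{equation} \label{eq:rate}
    \Phat = \Pmat + O_p(n^{-1/2}).
\end{equation}
Define $\uvec\in\mathbb{R}^W$ by $u_i=1$ and $u_j=-\beta_j$ for $j\in J$. By
\eqref{eq:row}, entry $j$ of $\Cmat_W\uvec$ is $\E[z_{t,j}\epsilon_{t,i}]$,
which equals $\Sig_{ii}$ for $j=i$ and zero otherwise. Hence column $i$ of
$\Pmat$ is $\uvec/\Sig_{ii}$, and
\begin{equation} \label{eq:support}
    M^* = \{ j\in J : \Pmat_{ji}\neq 0 \}.
\end{equation}

Insert into \eqref{eq:fmpl} the identity of Lemma~\ref{lem:det} and the
relation $\Gamma(\frac{n+r}{2})\sim\Gamma(\frac n2)(\frac n2)^{r/2}$, valid for
each fixed integer $r\geq0$.\footnote{We recall the argument of \cite{Wendel}.
Let $g(x)=\Gamma(x+\frac12)/\Gamma(x)$. The Cauchy--Schwarz inequality in
Euler's integral gives $\Gamma(x+\frac12)^2\leq\Gamma(x)\Gamma(x+1)$, that is,
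$g(x)^2\leq x$. Then $g(x)g(x+\frac12)=x$ gives $g(x)^2\geq x^2/(x+\frac12)$.
So $g(x)\sim\sqrt{x}$, and we multiply $r$ such factors.} For any two
candidates $M$ and $M'$, the common factors cancel and leave
\begin{equation} \label{eq:ratio}
    \frac{p(M)}{p(M')}
    = O(1)\; n^{\frac{|M'|-|M|}{2}}
    \left(\frac{1-\hat q_M}{1-\hat q_{M'}}\right)^{\frac{n-1}{2}} .
\end{equation}
If $M'\supseteq M^*$, then \eqref{eq:rate} and \eqref{eq:support} give
$\Phat_{ji}=O_p(n^{-1/2})$ for every $j\in J\setminus M'$. The other factors in
\eqref{eq:q} converge, so $\hat q_{M'}=O_p(1/n)$ and
$(1-\hat q_{M'})^{-(n-1)/2}=O_p(1)$. Therefore
\begin{equation} \label{eq:key}
    \frac{p(M)}{p(M')}
    = O_p(1)\; n^{\frac{|M'|-|M|}{2}}\,(1-\hat q_M)^{\frac{n-1}{2}}
    \qquad\text{whenever } M'\supseteq M^* .
\end{equation}

Take $M'=M^*$ and $M\neq M^*$. If $|M|>|M^*|$, then \eqref{eq:key} is
$O_p(n^{-1/2})$ because $\hat q_M\geq0$. Otherwise $M$ omits a member of $M^*$,
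so $\Pmat_{Bi}\neq\mathbf{0}$ and $\hat q_M\to q_M>0$ in probability. With
probability tending to one the last factor in \eqref{eq:key} is then at most
$(1-q_M/2)^{(n-1)/2}$, which decays faster than any power of $n$. There are
finitely many candidates, so the theorem follows.
\end{proof}

Both lemmas are standard. The first is the partitioned inverse formula
\cite{Horn}, and the second is the usual variance calculation for sample
autocovariances \cite{Bartlett}. We prove them so that the argument is
self-contained.

\begin{lemma} \label{lem:det}
If $\Smat$ is positive definite, then for every $M\subseteq J$ we have
$0\leq\hat q_M<1$ and
\[
    \frac{\det\Smat_M}{\det\Smat_{M\cup\{i\}}}
    = \frac{\Phat_{ii}}{n}\,(1-\hat q_M).
\]
\end{lemma}

\begin{proof}
Let $F=M\cup\{i\}$. The columns of $\Phat\,\Smat_W=n\mathbf{I}$ indexed by $F$
give $\Phat_F\Smat_F+\Phat_{FB}\Smat_{BF}=n\mathbf{I}$ and
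$\Phat_{BF}\Smat_F+\Phat_B\Smat_{BF}=\mathbf{0}$. Eliminating $\Smat_{BF}$
yields
\[
    n\,(\Smat_F)^{-1} = \Phat_F-\Phat_{FB}(\Phat_B)^{-1}\Phat_{BF}.
\]
By Cramer's rule, the $(i,i)$ entry of this equation is the stated identity.
The determinants are positive, so $\hat q_M<1$, and $\Phat_B$ is positive
definite, so $\hat q_M\geq0$.
\end{proof}

\begin{lemma} \label{lem:cov}
The matrix $\Cmat$ is positive definite, and $\Smat/n=\Cmat+O_p(n^{-1/2})$.
\end{lemma}

\begin{proof}
Let $\Dmat$ be the companion matrix of $\Amat_1,\ldots,\Amat_k,\mathbf{0}$, so
that $\zvec_t=\Dmat\zvec_{t-1}+(\epsvec_t^\top,\mathbf{0})^\top$. Iteration
gives $\zvec_{t+h}=\Dmat^h\zvec_t+\etavec_h$, where $\etavec_h$ is a linear
function of $(\epsvec_{t+h},\ldots,\epsvec_{t+1})$ and is uncorrelated with
$\zvec_t$. For $h=k+1$ this function is block triangular with identity blocks
on the diagonal, so $\etavec_{k+1}$ has a positive definite covariance matrix
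$\mathbf{Q}$. With $\Gmat=\Dmat^{k+1}$, stationarity gives
\[
    \Cmat=\Gmat\Cmat\Gmat^\top+\mathbf{Q}.
\]
Thus $\Cmat$ is positive definite, and $\Gmat\Cmat\Gmat^\top\preceq\rho\Cmat$
in the positive semidefinite order for some $\rho\in(0,1)$. It follows that
$\Gmat^l\Cmat(\Gmat^l)^\top\preceq\rho^l\Cmat$ for all $l$. Hence $\Dmat^h$
decays geometrically, and so does $\E[\zvec_{t+h}\zvec_t^\top]=\Dmat^h\Cmat$.

Write $c_{ab}(h)=\E[z_{t+h,a}z_{t,b}]$. For centered jointly Gaussian
variables, the expectation of a product of four is the sum, over the three
pairings, of the products of covariances \cite{Isserlis}. Consequently,
\[
    \Var(\Smat_{ab})
    = \sum_{s,t=k+1}^{N}
    \bigl[c_{aa}(t-s)\,c_{bb}(t-s)+c_{ab}(t-s)\,c_{ba}(t-s)\bigr]
    = O(n).
\]
Since $\E\Smat=n\Cmat$, Chebyshev's inequality completes the proof.
\end{proof}

\section*{B\quad Consistency of the complete procedure}

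This appendix is not needed for Theorem~\ref{thm:main}. It derives the
remaining consistency claims of \cite{Suotsalo} from the formulas above.

\begin{corollary}
If $1\leq k^*\leq K$, then with probability tending to one the procedure of
Subsection~\ref{sec:plvar} returns the true lag length, the true temporal
graph, and the true contemporaneous graph.
\end{corollary}

\begin{proof}
The priors do not depend on $n$, so they do not affect whether a score ratio
tends to zero.

\emph{Greedy search.} Let $k\geq k^*$. It suffices to find, for each
$M\neq M^*$, a set $M'$ that differs from $M$ in one element and satisfies
$p(M)/p(M')\to0$ in probability. With probability tending to one, the search
can then stop only at $M^*$. If $M\supsetneq M^*$, delete a redundant element
and use \eqref{eq:key}. Otherwise $\Pmat_{Bi}\neq\mathbf{0}$, and the maximum
in
\[
    \Pmat_{ii}\,q_M=\max_{\vvec\in\mathbb{R}^B}
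    \bigl(2\vvec^\top\Pmat_{Bi}-\vvec^\top\Pmat_B\vvec\bigr)
\]
is attained only at the non-zero vector $(\Pmat_B)^{-1}\Pmat_{Bi}$. Let $j$
index one of its non-zero coordinates, and put $M'=M\cup\{j\}$. Then
$\Pmat_{ii}\,q_{M'}$ is the same maximum under the constraint $v_j=0$. Hence
$q_{M'}<q_M$, and the ratio \eqref{eq:ratio} tends to zero.

\emph{Lag length.} All values of $k$ use the same time steps, so the score
\eqref{eq:fmpl} of a given set does not depend on $k$. If $k<k^*$, some node
must receive a wrong Markov blanket. By Theorem~\ref{thm:main} with lag length
$K$, the product of the node scores divided by its value at the true graph then
tends to zero. If $k\geq k^*$, the search returns the true graph with
probability tending to one, and the objectives for these $k$ differ only in the
prior $(kd)^{-\gamma e}$, where $e\geq1$ is the number of temporal edges. This
prior is strictly decreasing in $k$, so $k^*$ is selected.

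\emph{Contemporaneous graph.} We may now take $k=k^*$ and suppose that every
node is regressed on its true parents. The fitted coefficients of node $i$ are
$(\Smat_{M^*})^{-1}\Smat_{M^*i}$, and by \eqref{eq:row} the true ones are
$(\Cmat_{M^*})^{-1}\Cmat_{M^*i}$. Let
$\Lmat=[\mathbf{I},-\Amat_1,\ldots,-\Amat_k]$, so that
$\Lmat\zvec_t=\epsvec_t$. By Lemma~\ref{lem:cov}, the residuals are
$\Lhat\zvec_t$ with $\Lhat=\Lmat+O_p(n^{-1/2})$, and their sample second moment
matrix is
\[
    \Lhat\,(\Smat/n)\,\Lhat^\top=\Sig+O_p(n^{-1/2}).
\]
Thus \eqref{eq:rate} and \eqref{eq:support} hold with $\Om$ in place of
$\Pmat$, with $\{1,\ldots,d\}\setminus\{i\}$ in place of $J$, and with the
contemporaneous neighbors of $i$ in place of $M^*$. These are the only
properties of the data used in \eqref{eq:ratio}, \eqref{eq:key}, and the
analysis of the search. So with probability tending to one every node selects
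its true neighbors, and the resulting graph is correct.
\end{proof}

\end{document}
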